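\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\good}{I_{\mathrm{good}}}
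\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\listsize}{\lfloor \frac{1}{(1-\eps)\alpha}\rfloor}

\title{Learning from Untrusted Data\\ with Noise Bounded Only at the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General guarantees for learning from mostly adversarial data assume that the gradients
of the honest losses concentrate at every point of the parameter space. Under such a
uniform spectral bound $S$, Charikar, Steinhardt, and Valiant showed how to turn $n$
$\kappa$-strongly convex losses, of which $\alpha n$ are honest, into a list of
$\listsize$ parameters, one of which is within
$\oo\big(\frac{S}{\kappa}\sqrt{\log(2/\alpha)/(\alpha\eps)}\big)$ of the true minimizer.

We show that concentration at a single point, the unknown minimizer, is enough. With the
same list size, an efficient deterministic algorithm has error
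$\oo\big(S^*/(\kappa\sqrt{\alpha\eps})\big)$, where $S^*$ is the spectral bound at the
minimizer and can be arbitrarily smaller than $S$. For every even $q$, a certifiable bound
$S_q^*$ on $q$th moments at that point gives error
$\oo\big(S_q^*/(\kappa(\alpha\eps)^{1/q})\big)$, at a cost of $d^{\oo(q)}$ in time. We
prove a matching lower bound for every $q$. The proofs rest on a statement with no
statistical hypothesis: for arbitrary convex functions, one can compute a small ellipse
over which almost all of them do at least as well as at any fixed point. We give
applications to heavy-tailed and sub-Gaussian losses and to regression from untrusted
batches.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much must we assume about the honest part of a dataset, if the rest is adversarial?
Suppose that we are given convex losses $f_1,\ldots,f_n$ on a set $\sH\subseteq\bR^d$.
An unknown $\alpha n$ of them come from a distribution $p^*$, and the others are
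arbitrary. We would like to find the minimizer $w^*$ of $\bar f=\bE_{p^*}[f]$. When
$\alpha\le\frac12$ no single answer can be reliable, so we follow
\citet{balcan2008} and \citet{csv} and allow several.

\begin{definition}[List Decodable Learning]
An algorithm achieves \emph{list size} $m$ and \emph{error} $R$ if it returns at most
$m$ parameters, and one of them is within Euclidean distance $R$ of $w^*$.
\end{definition}

\citet{csv} proved that this is possible for general strongly convex losses, with error
independent of the dimension. Their bound is proportional to a quantity $S$, the spectral
norm of the centered honest gradients, maximized over all $w\in\sH$. The maximum is costly.
If the honest losses differ in curvature, then their gradients spread out as $w$ moves away
from $w^*$, and $S$ grows with the curvature and with the radius of $\sH$. This happens even
when every honest loss is minimized exactly at $w^*$. Without an adversary, by contrast, the
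error of strongly convex empirical risk minimization is controlled by the gradients at $w^*$
alone. This suggests a question:

\begin{quotation}
\noindent\emph{Is efficient list decodable learning possible if the honest gradients
concentrate only at the minimizer? If so, how does the error depend on the fraction of
honest data, the length of the list, and the tails of those gradients?}
\end{quotation}

\noindent The difficulty is that the algorithm does not know $w^*$. At every point it
examines, the honest gradients may be large and scattered, so it cannot discard a function
for having an unusual gradient.

\paragraph{Our contributions.}
We answer the first question positively and determine the trade-off in the second. Our main
result, Theorem~\ref{thm:main}, keeps the list size $\listsize$ of
\citet[Theorem~2.3]{csv} and improves their error as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
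\begin{tabular}{lll}
\toprule
 & Hypothesis on the honest gradients & Error \\
\midrule
\citet{csv} & spectral bound $S$ at every $w\in\sH$ &
  $\oo\big(\frac{S}{\kappa}(\alpha\eps)^{-1/2}\sqrt{\log(2/\alpha)}\big)$ \\
This paper, $q=2$ & spectral bound $S_2^*\le S$ at $w^*$ &
  $\oo\big(\frac{S_2^*}{\kappa}(\alpha\eps)^{-1/2}\big)$ \\
This paper, even $q$ & certifiable $q$th moment bound $S_q^*$ at $w^*$ &
  $\oo\big(\frac{S_q^*}{\kappa}(\alpha\eps)^{-1/q}\big)$ \\
\bottomrule
\end{tabular}
\end{center}
The hidden constants are absolute, and the last two rates are optimal
(Proposition~\ref{prop:lower}). No smoothness or Lipschitz constant enters the error. We also
strengthen the other main theorem of \citet{csv}, which finds a small ellipse containing a
near-minimizer (Theorem~\ref{thm:ellipse} and Corollary~\ref{cor:risk}). The consequences
include the following.
\begin{itemize}
\item \textbf{Heavy-tailed losses:} If $\Cov[\nabla f(w^*)]\preceq\sigma^2I$, then
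  $d$ honest samples suffice for error $\oo(\sigma/(\kappa\sqrt\alpha))$ and list size
  $4/\alpha$, for every distribution over $\kappa$-strongly convex losses.
\item \textbf{Sub-Gaussian losses:} If $\nabla f(w^*)$ is $\sigma$-sub-Gaussian, then we
  obtain error $\oo(\frac\sigma\kappa\sqrt{\log(2/\alpha)})$ with quasi-polynomial time
  and sample size. This matches the lower bound of \citet{csv}. Such a rate was known for
  mean estimation, and we extend it to all strongly convex losses.
\item \textbf{Regression from batches:} We list decode linear regression from $d$ honest
  batches of size $\oo(1/\alpha)$, with list size $2/\alpha$, assuming only second
  moments and a small-ball condition. \citet{das2023} use $\widetilde\oo(d/\alpha^2)$
  honest batches, list size $4/\alpha^2$, and fourth moments.
\end{itemize}

\paragraph{Technical highlights.}
Our starting point is a fact about arbitrary convex functions. Let $\sH$ have radius $r$.
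For any $\beta>0$ we can compute an ellipse of trace $16r^2/\beta$ such that, for every
$w\in\sH$, all but $\beta n$ of the functions attain a value at most $f_i(w)$ somewhere on
the ellipse. Taking $w=w^*$ and $\beta<\alpha$, most honest functions find a point of the
ellipse that they weakly prefer to $w^*$. To show that this point is near $w^*$, we need only
a lower bound on $f_i$, and the tangent at $w^*$ supplies one.

To remove the dependence on $r$, we repeat this step around the current list of candidates.
Each function searches the convex hull of the nearby candidates, enlarged by a common
ellipse, at a decreasing sequence of scales. The data is never partitioned, and this is how
we avoid the factor $\sqrt{\log(2/\alpha)}$.

\paragraph{Related work.}
Most progress since \citet{csv} concerns mean estimation, where the centered gradients do not
depend on $w$ and hence $S_2^*=S$. There, error $\oo(S/\sqrt\alpha)$ with list size
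$\oo(1/\alpha)$ is optimal \citep{dks2018} and is attained by algorithms much faster than
ours \citep{cmy2020,dkklt2021}. Higher moments give error $\alpha^{-\oo(1/q)}$
\citep{ks2017,dks2018,dkkpp2022}, and \citet{dhpt2024} proved that the certificates this
requires exist for all sub-Gaussian distributions. With $q$ certifiable moments, the bound of
\citet[Theorem~1.2]{ry2020} scales as $\alpha^{-2/q}$, where ours scales as $\alpha^{-1/q}$.
For a single output and $\alpha$ just above $\frac12$, \citet{css2024} obtain the optimal
dependence on the distance to $\frac12$. Our factor $\eps^{-1/q}$ is the analogue for lists.

Beyond means, \citet{dkpt2023} study list decodable optimization when the gradient noise is
oblivious, rather than adversarial. \citet{das2023} and \citet{dkklp2025} treat linear
regression from batches. When $\alpha$ is close to $1$, general losses are handled by
\citet{sever2019} and \citet{gao2025} under a covariance bound at every $w$. Other work in
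that regime lets the noise grow at a controlled rate away from $w^*$, and the fraction of
outliers tolerated then shrinks as the rate increases
\citep{prasad2020,jlst2021,allouah2023}. We know of no published algorithm for general
losses and $\alpha\le\frac12$ that works without control of the gradients away from $w^*$.

\paragraph{Comparison of techniques.}
From \citet{csv} we take the ideas of giving each function its own parameter, confining
these parameters to an ellipse of small trace, and halving the radius repeatedly. Their
algorithm also removes a function when other functions' parameters fit it poorly. Showing
that this spares the honest functions is where their analysis needs the uniform bound $S$.
We remove nothing. Instead, each function contributes a separating direction that is
normalized to unit length in the current metric.

This normalization is familiar from the scatter estimator of \citet{tyler1987} and from
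radial isotropy \citep{forster2002,hm2013}. We choose the metric by online gradient ascent
\citep{zinkevich2003}; see \citet{hlz2020} for regret minimization in robust mean
estimation. Replacing covariance matrices by pseudo-moments follows \citet{ks2017} and
\citet{hl2018}. Our ellipse can be viewed as a convex relaxation of an approximately stable
committee \citep{cjmw2019,jmw2020}, as we explain in Section~\ref{sec:outline}. Finally, our
most general hypothesis is modeled on localization in learning theory
\citep{bbm2005,mendelson2015}.

\paragraph{Outline.}
Section~\ref{sec:results} states the results, and Section~\ref{sec:algorithm} describes the
algorithms. Section~\ref{sec:outline} proves the ellipse theorem, and
Section~\ref{sec:list} proves the list decoding theorems. Lower bounds are in
Section~\ref{sec:lower}, and the corollaries are derived in Section~\ref{sec:applications}.
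Numbered references to \citet{csv} are to the arXiv version.

\section{Main Results and Implications}
\label{sec:results}

Let $\sH\subseteq\bR^d$ be compact and convex. After a translation we assume that
$0\in\sH\subseteq B(0,r)$, where $B(u,r)$ is the closed Euclidean ball. We observe continuous
convex functions $f_1,\ldots,f_n:\sH\to\bR$. An unknown set $\good\subseteq[n]$ of at least
$\alpha n$ indices is called \emph{good}. The target is a minimizer $w^*$ over $\sH$ of a
convex function $\bar f$. Where gradients appear, we take the good $f_i$ and $\bar f$ to be
differentiable. Randomness plays no part until Section~\ref{sec:implications}.

\paragraph{Ellipses of order $q$.}
Fix an even integer $q\ge2$; the reader may take $q=2$ on a first pass. Let $\sM_q$ be the
cone of symmetric order-$q$ tensors on $\bR^d$ that are positive semidefinite when flattened
into a $d^{q/2}\times d^{q/2}$ matrix, and let $\tr(M)$ be the trace of that matrix. For
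$M\in\sM_q$ define
\[
\|g\|_M=\ip{M}{g^{\otimes q}}^{1/q},\qquad
\sE_M=\{w \mid \ip{g}{w}\le\|g\|_M\text{ for all }g\in\bR^d\}.
\]
When $q=2$, $M$ is a positive semidefinite matrix and $\sE_M$ is the ellipse
$\{w\mid ww^\top\preceq M\}$.

\paragraph{The key quantity: gradient noise at one point.}
Write $\Delta_i(w)=\nabla f_i(w)-\nabla\bar f(w)$, and set
\begin{equation}
\label{eq:S}
S_q(w)=\max_{M\in\sM_q,\ \tr(M)\le1}
\Big(\frac1{|\good|}\sum_{i\in\good}\|\Delta_i(w)\|_M^q\Big)^{1/q},
\qquad S_q^*=S_q(w^*),\qquad S_q^{\max}=\sup_{w\in\sH}S_q(w).
\end{equation}
Thus $S_2(w)$ is the operator norm of $|\good|^{-1/2}[\Delta_i(w)]_{i\in\good}$, and the
quantity $S$ of \citet{csv} is $S_2^{\max}$. For general $q$, we have $S_q(w)\le s$ whenever
$s^q\|v\|_2^q-\frac1{|\good|}\sum_{i\in\good}\ip{\Delta_i(w)}{v}^q$ is a sum of squares in $v$
(Lemma~\ref{lem:facts}). This is the usual notion of certifiably bounded moments.

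\paragraph{The gap between $S_2^*$ and $S$: an example.}
Let $f_i(w)=\frac12\|w-x_i\|_2^2+h_i(w)$, where the $x_i$ have mean $\mu$ and $h_i$ is any
convex function with $\nabla h_i(\mu)=0$. The terms $h_i$ only sharpen the minimum at $\mu$,
and $S_q^*$ is the same as for mean estimation. However, they can make $S$ arbitrarily large.

They can also mislead an algorithm that looks only at individual minimizers. Let
$x_i=\mu+z_i$ with $z_i$ uniform on $\{0\}\times\{\pm1\}^{d-1}$. Let $h_i$ be $L$ times the
squared distance to the line through $\mu$ in direction $z_i+\sqrt{d-1}\,e_1$. As
$L\to\infty$, the quantity $S$ tends to infinity even if $\sH$ is a tiny ball around $\mu$.
Meanwhile the unconstrained minimizer of $f_i$ tends to
$\mu+\frac12(z_i+\sqrt{d-1}\,e_1)$, so these minimizers are centered $\Omega(\sqrt d)$ away
from $\mu$.

\paragraph{Efficiency.}
As in \citet{csv}, we treat convex programs as solved exactly. Each of our programs either
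minimizes one $f_i$ over an explicit convex set, or projects onto a set defined by a
semidefinite constraint of size $d^{q/2}$. The remaining work is $\poly(n,d^q)$ per program.
Appendix~\ref{app:inexact} comments on approximate solutions.

\subsection{Main Results}

Our first result makes no reference to good data.

\begin{theorem}
\label{thm:ellipse}
For any $\beta\in(0,1)$, by solving $\oo(nd^q)$ convex programs we can obtain $M\in\sM_q$
with $\tr(M)\le16r^q/\beta$ and the following property. For every $w\in\sH$,
\[
\min_{u\in\sE_M\cap\sH}f_i(u)\le f_i(w)\quad\text{for all but at most $\beta n$ indices }i\in[n].
\]
\end{theorem}

\begin{corollary}
\label{cor:risk}
By solving $\oo(nd^q)$ convex programs we can obtain a matrix $Y\succeq0$ with
$\tr(Y)\le2r^2/\alpha$ and
\[
\min_{w\in\sE_Y\cap\sH}\bar f(w)-\bar f(w^*)\le\frac{19\,S_q^{\max}\,r}{\alpha^{1/q}}.
\]
\end{corollary}

For $q=2$ this is Theorem~2.2 of \citet{csv}, now obtained without knowing $S$. For larger
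$q$ it improves the exponent of $\alpha$ while keeping the trace $\oo(r^2/\alpha)$.

\paragraph{List decodable learning.}
We now state our main theorem.

\begin{theorem}
\label{thm:main}
Suppose that $f_i$ is $\kappa$-strongly convex for each $i\in\good$. Given an even $q\ge2$,
any $\eps\in(0,\frac12]$, and a number $s>0$ with $s\ge S_q^*$, a deterministic algorithm
returns $m\le\listsize$ parameters $\hat w_1,\ldots,\hat w_m$ such that
\[
\min_{j\le m}\|\hat w_j-w^*\|_2\le\frac{450\,s}{\kappa\,(\alpha\eps)^{1/q}}.
\]
It solves $\oo\big(nd^q\log^2(2+\kappa r/s)\big)$ convex programs.
\end{theorem}

Since the algorithm is deterministic, one list serves every subset of the data that satisfies
the hypothesis, for instance every component of a mixture.

\paragraph{Beyond strong convexity.}
Theorem~\ref{thm:main} is a case of a result that involves neither gradients nor curvature. Let
\[
K_i=\{v\mid w^*+v\in\sH,\ f_i(w^*+v)\le f_i(w^*)\}
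\]
be the set of displacements that $f_i$ weakly prefers to the truth.

\begin{definition}[Localization]
The good data is \emph{$(R,k,\delta)$-localized} if, for every $M\in\sM_q$ with
$\tr(M)\le k$, all but at most $\delta|\good|$ of the indices $i\in\good$ satisfy
\begin{equation}
\label{eq:local}
K_i\cap R\,\sE_M\subseteq B(0,R).
\end{equation}
\end{definition}

\noindent Informally, a typical good function can locate $w^*$ to accuracy $R$ by itself, once
its search is restricted to a set of effective dimension $k$. The next theorem says that the
untrusted data provides such a restriction with $k=\oo_q(1/\alpha)$.

\begin{theorem}
\label{thm:local}
Let $k=52^q/\alpha$, $\eps\in(0,\frac12]$, $\rho>0$, and $R=\rho\,(2\eps)^{-1/q}$. Suppose that
the good data is both $(\rho,k,\frac14)$-localized and $(R,k,\frac\eps2)$-localized. Then
Algorithm~\ref{alg:list} returns at most $\listsize$ parameters, one of which is within $3R$
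of $w^*$. It solves $\oo\big(nd^q\log^2(2+r/\rho)\big)$ convex programs.
\end{theorem}

\noindent When $\eps=\frac12$ the two hypotheses coincide.

\paragraph{Optimality.}
Section~\ref{sec:lower} shows that the error in Theorem~\ref{thm:main} and the trace in
Theorem~\ref{thm:ellipse} are optimal up to absolute constants. It also shows that
$S_q^{\max}$ cannot be replaced by $S_q^*$ in Corollary~\ref{cor:risk}, which is why our
single-point guarantee concerns distance and not excess risk. Like the algorithm of
\citet{csv}, our list decoding algorithm takes a bound on the noise level as input.

\subsection{Implications}
\label{sec:implications}

In the next three corollaries, $p^*$ is a distribution over $\kappa$-strongly convex
functions, $\bar f=\bE_{p^*}[f]$, and $\nabla\bar f(w^*)=\bE_{p^*}[\nabla f(w^*)]$. Unless
stated otherwise, $\alpha n$ functions are drawn independently from $p^*$, and the others may
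depend on them.

\paragraph{Heavy-tailed losses.}
Because only one point matters, no uniform convergence over $\sH$ is needed.

\begin{corollary}
\label{cor:heavy}
Suppose that $\Cov_{p^*}[\nabla f(w^*)]\preceq\sigma^2I$ and $\alpha n\ge d$. With probability
at least $1-e^{-\alpha n/64}$ we obtain list size $4/\alpha$ and error
$\oo\big(\frac{\sigma}{\kappa\sqrt\alpha}\big)$.
\end{corollary}

For comparison, the general bound on $S$ in \citet[Lemma~2.1]{csv} asks that the centered
gradients be sub-Gaussian at every $w$ and Lipschitz in $w$. Averaging the losses in blocks
also makes our error vanish as $\alpha\to1$.

\begin{corollary}
\label{cor:majority}
Suppose that $\Cov_{p^*}[\nabla f(w^*)]\preceq\sigma^2I$. Draw $n$ functions from $p^*$, and
let an adversary replace any $\eta n$ of them. If $8\eta n+d+1024\log(1/\delta)\le n$, then
with probability at least $1-\delta$ we obtain a single parameter with error
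$\oo\Big(\frac\sigma\kappa\sqrt{\eta+\frac{d+\log(1/\delta)}{n}}\Big)$.
\end{corollary}

\paragraph{Sub-Gaussian losses.}
A vector $z$ is $\sigma$-sub-Gaussian if
$\bE\exp(\ip{u}{z-\bE z})\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u$.

\begin{corollary}
\label{cor:subgaussian}
Suppose that $\nabla f(w^*)$ is $\sigma$-sub-Gaussian, $q$ is even, $\eps\in(0,\frac12]$, and
$\alpha n\ge d^q/\delta$. With probability at least $1-\delta$ we obtain list size
$\listsize$ and error $\oo\big(\frac\sigma\kappa\sqrt q\,(\alpha\eps)^{-1/q}\big)$. For
$q=2\lceil\log\frac1{\alpha\eps}\rceil$ the error is
$\oo\big(\frac\sigma\kappa\sqrt{\log\frac1{\alpha\eps}}\big)$.
\end{corollary}

For constant $\eps$ and $\alpha\le\frac12$, the last bound matches the Gaussian lower bound of
\citet[Lemma~7.1]{csv}.

\paragraph{Regression from batches.}
Finally, suppose that we observe $n$ batches, each consisting of $b$ pairs $(x,y)$. In the
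$\alpha n$ good batches all pairs are i.i.d., with $y=\ip{x}{w^*}+\xi$ and $\|w^*\|_2\le r$.
The squared loss of a batch is not strongly convex when $b<d$, but Theorem~\ref{thm:local}
still applies.

\begin{corollary}
\label{cor:batch}
Suppose that $\bE[xx^\top]\preceq I$, $\bE[\xi x]=0$, $\bE[\xi^2xx^\top]\preceq\sigma^2I$, and
$\bE|\ip xv|\ge\gamma$ for all unit vectors $v$, where $\sigma,\gamma>0$. There is an absolute
constant $C$ such that, if $\alpha n\ge d$ and $b\ge C/(\alpha\gamma^2)$, then with probability
at least $1-e^{-\alpha n/32}$ we obtain list size $2/\alpha$ and error
$\oo\big(\frac{\sigma}{\gamma^2\sqrt{\alpha b}}\big)$.
\end{corollary}

\citet{das2023} assume well-conditioned, $L_4$--$L_2$ hypercontractive covariates of bounded
norm, and independent noise. These imply our conditions with constant $\gamma$. They obtain
list size $4/\alpha^2$ and error $\oo(\sigma\log(2/\alpha)/\sqrt{\alpha b})$, using
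$b=\Omega(\log^2(2/\alpha)/\alpha)$ and $\Omega(db^2\log d)$ good batches. \citet{dkklp2025}
obtain list size $\oo(1/\alpha)$ with smaller batches and smaller error, but assume
certifiably bounded higher moments.

\section{Algorithm}
\label{sec:algorithm}

Our algorithms run in $T=d^q$ rounds. In each round we propose an ellipse. Every function
reports its favorite point, together with a direction in which the ellipse would have to grow
to offer it something better. We then stretch the next ellipse along the reported directions.

\paragraph{Querying a function.}
Let $C$ be a compact convex set that meets $\sH$, and let $\|\cdot\|_M$ be a norm. The
procedure $\textsc{Query}(f,C,M)$ returns a minimizer $\hat w$ of $f$ over $C\cap\sH$, and a
vector $g$ with $\|g\|_M=1$ such that
\begin{equation}
\label{eq:query}
w\in\sH\ \text{ and }\ f(w)<f(\hat w)\quad\Longrightarrow\quad
\ip gw\ge\max_{c\in C}\ \ip gc .
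\end{equation}
Such a $g$ exists because $\{w\in\sH\mid f(w)<f(\hat w)\}$ is convex and disjoint from $C$. If
this set is empty, any $g$ will do. In all our calls $C$ contains a ball around a point of
$\sH$, so $g$ can be read off from the Lagrange multiplier of the constraint $w\in C$. For
example, if $\hat w$ is interior to $\sH$ and $\nabla f(\hat w)\ne0$, then $g$ is a positive
multiple of $-\nabla f(\hat w)$.

The normalization $\|g\|_M=1$ gives a steep function no more influence than a flat one. It
takes the place of outlier removal.

\paragraph{Choosing the ellipses.}
Let $Q=\frac1d\sum_{a=1}^de_a^{\otimes q}$, and let $\Pi$ be the Frobenius projection onto
$\{X\in\sM_q\mid\tr(X)\le1\}$. We start from $X_1=0$. In round $t$ we propose $M_t$, collect
the reported directions in a tensor $P_t$, and take a gradient step:
\begin{equation}
\label{eq:update}
M_t=\tfrac12(Q+X_t),\qquad X_{t+1}=\Pi\big(X_t+\tfrac1{2T}P_t\big).
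\end{equation}
Algorithm~\ref{alg:ellipse} uses this rule directly.

\begin{algorithm}[t]
\caption{Fitting an ellipse}
\label{alg:ellipse}
\begin{algorithmic}[1]
\State $\tau\gets(8/\beta)^{1/q}\,r$, \ $X_1\gets0$
\For{$t=1,\ldots,T$}
  \State Form $M_t$ by \eqref{eq:update}
  \State $(w_{it},g_{it})\gets\textsc{Query}(f_i,\tau\sE_{M_t},M_t)$ for $i=1,\ldots,n$
  \State Form $X_{t+1}$ by \eqref{eq:update} with $P_t=\frac1n\sum_ig_{it}^{\otimes q}$
\EndFor
\State \Return $M=\frac{2\tau^q}{T}\sum_tM_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Refining a list.}
Suppose now that we hold a list $U$ with error $\oo(R)$. We could place an ellipse around each
candidate and query every function at all of them. Each function would then report $|U|$
directions, which would cost a factor $|U|$ in the trace. Instead, Algorithm~\ref{alg:refine}
queries the convex hull of the candidates. The answer is accurate only relative to the diameter
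of the hull, but it lets the function discard distant candidates and ask again at half the scale.
Coarser scales use larger ellipses, so their directions can be given geometrically smaller weights.

All discards are private to one function and one round. Algorithm~\ref{alg:list} calls this
procedure with decreasing $R$, and then once more to shorten the list.

\begin{algorithm}[t]
\caption{$\textsc{Refine}(U,R,\eps)$}
\label{alg:refine}
\begin{algorithmic}[1]
\State $\tau\gets6(32/\alpha)^{1/q}R$, \ $J\gets\max(1,\lceil\log_2(r/R)\rceil)$, \ $X_1\gets0$
\For{$t=1,\ldots,T$}
  \State Form $M_t$ by \eqref{eq:update}
  \For{$i=1,\ldots,n$}
    \State $w_{it}^{J}\gets0$
    \For{$j=J-1,\ldots,0$}
      \State $A\gets U\cap B(w_{it}^{j+1},\,8\cdot2^jR)$ \Comment{use $A=\{0\}$ if this is empty}
      \State $(w_{it}^j,g_{it}^j)\gets\textsc{Query}\big(f_i,\ \conv(A)+2^j\tau\sE_{M_t},\ M_t\big)$
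    \EndFor
  \EndFor
  \State Form $X_{t+1}$ by \eqref{eq:update} with
         $P_t=\frac1n\sum_i\sum_{j=0}^{J-1}2^{-j-1}(g_{it}^j)^{\otimes q}$
\EndFor
\State $\mathcal W\gets$ the multiset of all $nT$ points $w_{it}^0$, \ $U'\gets\emptyset$
\While{some $u\in\mathcal W$ has $|\mathcal W\cap B(u,2R)|\ge(1-\eps)\alpha nT$}
  \State Add $u$ to $U'$, and delete from $\mathcal W$ all points of $B(u,2R)$
\EndWhile
\State \Return $U'$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{List decoding, given $\rho$ and $\eps$}
\label{alg:list}
\begin{algorithmic}[1]
\State $U\gets\{0\}$, \ $H\gets\max(0,\lceil\log_2(r/\rho)\rceil)$
\For{$h=H,\ldots,0$}
  \State $U\gets\textsc{Refine}(U,2^h\rho,\frac12)$
\EndFor
\State \Return $\textsc{Refine}(U,\rho\,(2\eps)^{-1/q},\eps)$
\end{algorithmic}
\end{algorithm}

\section{Approach and Proof Outline}
\label{sec:outline}

This section proves Theorem~\ref{thm:ellipse} and Corollary~\ref{cor:risk}. We begin with an
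analogy, which the proofs do not rely on.

\subsubsection*{Warm-up: Stable Committees}

Regard the functions as voters and the parameters as candidates. \citet{jmw2020} show that
every finite election has a committee $U$ of size $\oo(1/\beta)$ such that no outside candidate
is preferred to all of $U$ by more than $\beta n$ voters. The ellipse given by
$\sum_{u\in U}uu^\top$ contains $U$ and has trace $\oo(r^2/\beta)$. For a discretized $\sH$,
this already shows that the ellipse of Theorem~\ref{thm:ellipse} exists.

The obstacle is computation. Finding a candidate that many voters prefer to $U$ means finding a
point in as many of $n$ convex sets as possible, which is NP-hard even for halfspaces. We relax
this count in two steps. First, \eqref{eq:query} encloses each convex set in a halfspace
$\{w\mid\ip gw\ge\tau\}$. Then we bound the indicator of the halfspace by $\ip gw^q/\tau^q$. The
result is linear in $w^{\otimes q}$, so online linear optimization can control it for all $w$
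at once.

\subsubsection*{Proof Overview}

We first record that ellipses of order $q$ behave like ordinary ones. The proof is in
Appendix~\ref{app:facts}.

\begin{lemma}
\label{lem:facts}
Let $M,M'\in\sM_q$ and $a,b\ge0$.
\begin{enumerate}
\item[(a)] $\|M\|_F\le\tr(M)$.
\item[(b)] $\|\cdot\|_M$ is a seminorm. The set $\sE_M$ is compact, convex, and symmetric, and
  $\max_{w\in\sE_M}\ip gw=\|g\|_M$.
\item[(c)] $a\sE_M+b\sE_{M'}\subseteq\sE_{M''}$, where $M''=2^{q-1}(a^qM+b^qM')$.
\item[(d)] If $D=\sum_\ell v_\ell^{\otimes q}$, then $D\in\sM_q$,
  $\tr(D)=\sum_\ell\|v_\ell\|_2^q$, and every $v_\ell$ lies in $\sE_D$.
\item[(e)] If $z$ is a random vector and $s^q\|v\|_2^q-\bE\ip zv^q$ is a sum of squares in
  $v$, then $\bE\|z\|_M^q\le s^q\tr(M)$.
\end{enumerate}
\end{lemma}

The next lemma says that, under the update \eqref{eq:update}, the reported directions cannot
keep correlating with any fixed vector. It holds however they are chosen, and in particular
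when they depend on $M_t$.

\begin{lemma}
\label{lem:online}
Each $M_t$ in \eqref{eq:update} satisfies $\tr(M_t)\le1$ and
$\|g\|_{M_t}^q\ge\frac12d^{-q/2}\|g\|_2^q$ for all $g$. Suppose that each $P_t$ has the form
$\sum_\ell\lambda_\ell\,g_\ell^{\otimes q}$, where $\lambda_\ell\ge0$,
$\sum_\ell\lambda_\ell\le1$, and $\|g_\ell\|_{M_t}=1$. Then
\[
\sum_{t=1}^T\ip{P_t}{v^{\otimes q}}\le4T\|v\|_2^q\qquad\text{for all }v\in\bR^d.
\]
\end{lemma}

By Markov's inequality, no fixed $w$ can then beat the proposed ellipses for many pairs
$(i,t)$. Averaging over the rounds gives a single ellipse.

\subsubsection*{Proof of Lemma~\ref{lem:online}}

Both $Q$ and $X_t$ lie in $\sM_q$ and have trace at most $1$, so the same holds for $M_t$. By
the power mean inequality,
$\|g\|_{M_t}^q\ge\frac1{2d}\sum_ag_a^q\ge\frac12d^{-q/2}\|g\|_2^q$. Consequently
\[
\|P_t\|_F\le\sum_\ell\lambda_\ell\|g_\ell\|_2^q\le2d^{q/2}=2\sqrt T .
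\]
By homogeneity we may assume $\|v\|_2=1$. Then $V=v^{\otimes q}$ lies in the convex set onto
which $\Pi$ projects. Projection does not increase the distance to $V$, so
\[
\|X_{t+1}-V\|_F^2\le\|X_t-V\|_F^2-\frac1T\ip{P_t}{V-X_t}+\frac1T .
\]
Summing over $t$ and using $\|X_1-V\|_F=1$ gives $\sum_t\ip{P_t}{V-X_t}\le2T$. Finally,
$\ip{P_t}{Q}\ge0$, and so $\ip{P_t}{X_t}\le2\ip{P_t}{M_t}=2\sum_\ell\lambda_\ell\le2$. Hence
$\sum_t\ip{P_t}{V}\le4T$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:ellipse}}

The output of Algorithm~\ref{alg:ellipse} has $\tr(M)\le2\tau^q=16r^q/\beta$. Fix $w\in\sH$,
and say that $i$ \emph{loses} round $t$ if $f_i(w)<f_i(w_{it})$. In that case
\eqref{eq:query} and Lemma~\ref{lem:facts}(b) give $\ip{g_{it}}{w}\ge\tau$. Since $q$ is even,
Lemma~\ref{lem:online} bounds the number of losing pairs $(i,t)$ by
\[
\frac{n}{\tau^q}\sum_t\ip{P_t}{w^{\otimes q}}\le\frac{4nTr^q}{\tau^q}=\frac{\beta nT}{2}.
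\]
So at most $\beta n$ indices lose more than $T/2$ rounds.

Take any other index $i$, and let $u$ be the average of $w_{it}$ over the rounds that $i$ does
not lose. By convexity, $u\in\sH$ and $f_i(u)\le f_i(w)$. There are at least $T/2$ such rounds,
and $|\ip{g}{w_{it}}|\le\tau\|g\|_{M_t}$ for every $g$. Jensen's inequality therefore gives
\[
\ip gu^q\le\frac2T\sum_{t=1}^T\tau^q\|g\|_{M_t}^q=\|g\|_M^q .
\]
Thus $u\in\sE_M$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:risk}}

We combine Theorem~\ref{thm:ellipse} with the averaging argument of
\citet[Lemmas~4.3 and~4.4]{csv}. Take $\beta=\alpha/2$, so that $\tr(M)\le32r^q/\alpha$. Let
$\hat w_i$ minimize $f_i$ over $\sE_M\cap\sH$, and output
$Y=\frac2{\alpha n}\sum_{i=1}^n\hat w_i\hat w_i^\top$. Then $\tr(Y)\le2r^2/\alpha$.

Let $I=\{i\in\good\mid f_i(\hat w_i)\le f_i(w^*)\}$. By Theorem~\ref{thm:ellipse},
$|I|\ge|\good|/2\ge\alpha n/2$. The average $\bar w=\avg_{i\in I}\hat w_i$ lies in
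$\sE_M\cap\sH$. It also lies in $\sE_Y$, because
$\bar w\bar w^\top\preceq\avg_{i\in I}\hat w_i\hat w_i^\top\preceq Y$. By \eqref{eq:S} and
Jensen's inequality,
\begin{equation}
\label{eq:avgI}
\avg_{i\in I}\|\Delta_i(w)\|_{M'}\le(2\tr(M'))^{1/q}\,S_q^{\max}
\qquad\text{for all }w\in\sH,\ M'\in\sM_q .
\end{equation}
Now use the definition of $I$, convexity, and the identity
$\avg_{i\in I}(\bar w-\hat w_i)=0$:
\begin{align*}
\avg_{i\in I}\,[f_i(\bar w)-f_i(w^*)]
&\le\avg_{i\in I}\,\ip{\nabla f_i(\bar w)}{\bar w-\hat w_i}
 =\avg_{i\in I}\,\ip{\Delta_i(\bar w)}{\bar w-\hat w_i}\\
&\le2\avg_{i\in I}\|\Delta_i(\bar w)\|_M
 \le2(64/\alpha)^{1/q}\,rS_q^{\max}\le16\,\alpha^{-1/q}rS_q^{\max}.
\end{align*}
Finally let $v=\bar w-w^*$. Applying \eqref{eq:avgI} with $M'=v^{\otimes q}$ gives
\[
\bar f(\bar w)-\bar f(w^*)-\avg_{i\in I}\,[f_i(\bar w)-f_i(w^*)]
=-\int_0^1\avg_{i\in I}\,\ip{\Delta_i(w^*+\theta v)}{v}\,d\theta
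\le2^{1/q}\cdot2rS_q^{\max}\le3rS_q^{\max}.
\]
Adding the two bounds proves the corollary. \qed

\section{Bounds for Localized and Strongly Convex Losses}
\label{sec:list}

We now prove Theorems~\ref{thm:main} and~\ref{thm:local}, using three lemmas. The first shows
that localization at one scale implies localization at all coarser scales, for the same
functions.

\begin{lemma}
\label{lem:scale}
If \eqref{eq:local} holds for $i$, $M$, and $R$, then it holds for $i$, $M$, and $\lambda R$
for every $\lambda\ge1$.
\end{lemma}

The second is the main step. For $\eps=\frac12$, it says that \textsc{Refine} halves the error
of a list while keeping its size at most $2/\alpha$.

\begin{lemma}
\label{lem:refine}
Let $\eps\in(0,\frac12]$, and suppose that the good data is
$(R,52^q/\alpha,\frac\eps2)$-localized. Let $U\subseteq\sH$ have at most $2/\alpha$ elements,
including some $u^*$ with $\|u^*-w^*\|_2\le6(2\eps)^{1/q}R$. Then $\textsc{Refine}(U,R,\eps)$
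returns at most $\listsize$ points of $\sH$, one of which is within $3R$ of $w^*$.
\end{lemma}

The third is the only place where we use strong convexity or gradients.

\begin{lemma}
\label{lem:sc}
Suppose that the good $f_i$ are $\kappa$-strongly convex and that $s>0$ satisfies
$s\ge S_q^*$. Then, for all $k,\delta>0$, the good data is $(R,k,\delta)$-localized with
$R=\frac{2s}{\kappa}(k/\delta)^{1/q}$.
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:local}}

By Lemma~\ref{lem:scale}, the data is $(2^h\rho,k,\frac14)$-localized for every $h\ge0$. We
claim that iteration $h$ of Algorithm~\ref{alg:list} starts with a list of size at most
$2/\alpha$ and error at most $6\cdot2^h\rho$. This holds for $h=H$, since
$\|w^*\|_2\le r\le2^H\rho$. If it holds for $h$, then by Lemma~\ref{lem:refine} with
$\eps=\frac12$ the iteration ends with size at most $2/\alpha$ and error at most
$3\cdot2^h\rho=6\cdot2^{h-1}\rho$. This proves the claim.

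After the loop the error is at most $3\rho\le6(2\eps)^{1/q}R$, so Lemma~\ref{lem:refine}
applies to the last call and gives the stated guarantee. There are $H+2$ calls, and each solves
$\oo(nTJ)$ programs with $J\le H+1$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Let $k=52^q/\alpha$ and $\rho=\frac{2s}\kappa(4k)^{1/q}$. Then
$R=\rho\,(2\eps)^{-1/q}=\frac{2s}{\kappa}(2k/\eps)^{1/q}$. Lemma~\ref{lem:sc}, with
$\delta=\frac14$ and with $\delta=\frac\eps2$, verifies both hypotheses of
Theorem~\ref{thm:local}. The error is at most
\[
3R=\frac{312\cdot2^{1/q}\,s}{\kappa(\alpha\eps)^{1/q}}\le\frac{450\,s}{\kappa(\alpha\eps)^{1/q}},
\]
and the number of programs is as stated because $\rho\ge s/\kappa$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:scale}}

The set $K_i$ is convex and contains $0$. So if $v\in K_i\cap\lambda R\,\sE_M$, then
$v/\lambda\in K_i\cap R\,\sE_M$, and hence $\|v\|_2\le\lambda R$. \qed

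\subsubsection*{Proof of Lemma~\ref{lem:refine}}

We set aside two small classes of pairs $(i,t)$, and then show that
$\|w_{it}^0-w^*\|_2\le R$ for all remaining pairs with $i\in\good$.

\paragraph{Blocked pairs.}
Call $(i,t)$ \emph{blocked} if $\ip{g_{it}^j}{w^*-u^*}\ge2^j\tau$ for some $j$. Consider
$\sum_t\ip{P_t}{(w^*-u^*)^{\otimes q}}$. Every pair contributes a non-negative amount to this
sum, and a blocked pair contributes at least
$\frac1n2^{-j-1}(2^j\tau)^q\ge\frac{\tau^q}{2n}$. The weights in $P_t$ add up to at most $1$, so
by Lemma~\ref{lem:online} the sum is at most $4T\cdot2\eps(6R)^q$. Since
$\tau^q=32(6R)^q/\alpha$, there are at most $\frac\eps2\alpha nT$ blocked pairs.

\paragraph{Atypical pairs.}
For the analysis only, define
\[
D=\sum_{u\in U\setminus\{w^*\}}\Big(\frac{u-w^*}{\|u-w^*\|_2}\Big)^{\otimes q},
\qquad
\widetilde M_t=2^{q-1}\big(10^qD+(\tau/R)^qM_t\big).
\]
We have $\tr(D)\le2/\alpha$ and $\tr(M_t)\le1$, and therefore
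\[
\tr(\widetilde M_t)\le\frac{20^q+16\cdot12^q}{\alpha}\le\frac{20^q+48^q}{\alpha}\le\frac{52^q}{\alpha}.
\]
The last step uses $20^2+48^2=52^2$ and $q\ge2$. For $i\in\good$, call $(i,t)$
\emph{atypical} if \eqref{eq:local} fails for $i$ with $M=\widetilde M_t$. Localization applies
to every tensor of this trace, including ones that depend on the data. So there are at most
$\frac\eps2|\good|T$ atypical pairs.

Call a pair $(i,t)$ \emph{successful} if $i\in\good$ and the pair is neither blocked nor
atypical. The number of successful pairs is at least
$(1-\frac\eps2)|\good|T-\frac\eps2\alpha nT\ge(1-\eps)\alpha nT$.

\paragraph{Descending through the scales.}
Fix a successful pair. We prove by downward induction on $j$ that
\begin{equation}
\label{eq:descent}
\|w_{it}^j-w^*\|_2\le2^jR .
\end{equation}
For $j=J$ this holds because $\|w^*\|_2\le r\le2^JR$. Assume it for $j+1$. Let $A$ be the set
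formed at scale $j$, and write $C=\conv(A)+2^j\tau\sE_{M_t}$ and $g=g_{it}^j$.

Since $2\eps\le1$, we have $\|u^*-w_{it}^{j+1}\|_2\le6R+2^{j+1}R\le8\cdot2^jR$. Hence
$u^*\in A$. As the pair is not blocked,
\[
\max_{c\in C}\ \ip gc\ \ge\ \ip g{u^*}+2^j\tau\ >\ \ip g{w^*}.
\]
By the contrapositive of \eqref{eq:query}, $f_i(w_{it}^j)\le f_i(w^*)$. In other words,
$w_{it}^j-w^*\in K_i$.

Next, every $u\in A$ satisfies $\|u-w^*\|_2\le8\cdot2^jR+2^{j+1}R=10\cdot2^jR$. By
Lemma~\ref{lem:facts}(b,d), this gives $\conv(A)-w^*\subseteq10\cdot2^jR\,\sE_D$. Since
$w_{it}^j\in C$, Lemma~\ref{lem:facts}(c) yields
\[
w_{it}^j-w^*\in2^jR\,\big(10\,\sE_D+(\tau/R)\,\sE_{M_t}\big)\subseteq2^jR\,\sE_{\widetilde M_t}.
\]
Thus $w_{it}^j-w^*\in K_i\cap2^jR\,\sE_{\widetilde M_t}$. The pair is not atypical, so
Lemma~\ref{lem:scale} with $\lambda=2^j$ gives \eqref{eq:descent}.

\paragraph{Clustering.}
Each point added to $U'$ lies in $\sH$ and deletes at least $(1-\eps)\alpha nT$ of the $nT$
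points of $\mathcal W$. Hence $|U'|\le\listsize$. By \eqref{eq:descent}, the successful pairs
supply at least $(1-\eps)\alpha nT$ points of $\mathcal W$ in $B(w^*,R)$, and any two of these
are within $2R$ of each other. The loop cannot stop while all of them remain. So one of them is
deleted by some $u\in U'$, and this $u$ satisfies $\|u-w^*\|_2\le3R$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:sc}}

Write $z_i=\Delta_i(w^*)$. Since $w^*$ minimizes $\bar f$ over $\sH$, we have
$\ip{\nabla\bar f(w^*)}{v}\ge0$ whenever $w^*+v\in\sH$. For such $v$ and $i\in\good$, strong
convexity gives
\begin{equation}
\label{eq:growth}
f_i(w^*+v)-f_i(w^*)\ge\ip{z_i}{v}+\frac\kappa2\|v\|_2^2 .
\end{equation}
Let $\tr(M)\le k$. If $v\in K_i\cap R\,\sE_M$, then the left side is at most $0$, so
$\frac\kappa2\|v\|_2^2\le R\|z_i\|_M$. Hence \eqref{eq:local} holds unless
$\|z_i\|_M>\kappa R/2$. By Markov's inequality and \eqref{eq:S}, the fraction of good indices
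for which this happens is at most $ks^q(\kappa R/2)^{-q}=\delta$. \qed

\medskip
Only \eqref{eq:growth} was used. Theorem~\ref{thm:main} therefore holds for non-differentiable
losses too, with $S_q^*$ computed from any vectors $z_i$ that satisfy \eqref{eq:growth}.

\section{Lower Bounds}
\label{sec:lower}

\citet{dks2018} showed that, under a bound on $q$th moments, error $\Omega_q(\alpha^{-1/q})$ is
necessary even for lists of size $\poly(1/\alpha)$. We show that the joint dependence on
$\alpha$ and $\eps$ in Theorem~\ref{thm:main} is also tight, with a constant independent of $q$.

\begin{proposition}
\label{prop:lower}
Let $m\ge1$ be an integer, let $\eps\in(0,\frac14]$ be rational, and let
$\alpha=\frac1{(1-\eps)(m+1)}$. For every even $q$ and all $s,\kappa>0$, there is a set of
$\kappa$-strongly convex functions with $m+1$ valid choices of $(\good,\bar f)$, each having
$|\good|=\alpha n$ and $S_q^{\max}\le s$, such that every list of $m$ points has error at least
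\[
\frac{s}{12\,\kappa\,(\alpha\eps)^{1/q}}
\]
for one of these choices.
\end{proposition}

For these parameters, Theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$ returns at most
$m$ points, and its error matches this bound up to an absolute constant.

\paragraph{The trace in Theorem~\ref{thm:ellipse}.}
Let $\sH=B(0,r)$. Split the functions into $m=\lceil1/\beta\rceil-1$ equal groups, and let each
function in group $a$ be $\|w-re_a\|_2^2$. Every group has more than $\beta n$ members, so
$\sE_M$ must contain every $re_a$. The numbers $\|e_a\|_M^q$ are distinct diagonal entries of
the flattening of $M$, and each is at least $r^q$. Hence $\tr(M)\ge mr^q$.

\paragraph{The supremum in Corollary~\ref{cor:risk}.}
Let $\alpha n-1$ of the functions be zero, and let the others be $\|w-re_a\|_2^2$ for distinct
$a$. The zero functions together with any one other function form a good set. Taking $\bar f$
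to be their average, we have $S_q^*=0$ and a unique minimizer $re_a$. An excess risk bound
proportional to $S_q^*$ would force $\sE_Y$ to contain all these minimizers, and then
$\tr(Y)\ge(1-\alpha)nr^2$.

\subsubsection*{Proof of Proposition~\ref{prop:lower}}

By rescaling the functions and the parameters, it suffices to treat $\kappa=1$ and
$s=4(\alpha\eps)^{1/q}$. Work in $\sH=B(0,2)\subseteq\bR^{m+1}$ with
$f_i(w)=\frac12\|w-x_i\|_2^2$. Let $p=2\eps/m\le\frac12$, and choose $n$ so that the following
counts are integers. Place $(1-2\eps)\alpha n$ points $x_i$ at each $e_a$, and $p\alpha n$
points at each $e_a+e_b$ with $a<b$. The total is
\[
(m+1)(1-2\eps)\alpha n+\tbinom{m+1}{2}p\alpha n=(m+1)(1-\eps)\alpha n=n .
\]
For each $a$, the points whose $a$th coordinate is $1$ form a good set of size $\alpha n$. Let
$\bar f$ be the average of their losses.

A uniformly random point of this set is $e_a+z$, where $z=e_b$ with probability $p$ for each
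$b\ne a$, and $z=0$ otherwise. If $\tr(M)\le1$, then
$\bE\|z\|_M^q=p\sum_{b\neq a}\|e_b\|_M^q\le p$. Since $\|\cdot\|_M$ is a seminorm,
$(\bE\|z-\bE z\|_M^q)^{1/q}\le2p^{1/q}$. Also $p\le\frac{4\eps}{m+1}\le4\alpha\eps$. Therefore
$S_q^{\max}\le2(4\alpha\eps)^{1/q}\le s$.

The minimizer for the $a$th good set is $(1-p)e_a+p\mathbf 1$. These $m+1$ points are at mutual
distance $\sqrt2(1-p)\ge1/\sqrt2$. Any list of $m$ points is therefore at distance at least
$\frac1{2\sqrt2}\ge\frac13=\frac{s}{12(\alpha\eps)^{1/q}}$ from one of them. \qed

\section{Applications}
\label{sec:applications}

We now prove the corollaries of Section~\ref{sec:implications}. We use two earlier results.

\begin{fact}[{\citealp[Proposition~B.1]{csv}}]
\label{fact:bss}
Let $z_1,\ldots,z_N\in\bR^d$ be i.i.d.\ with mean zero and covariance at most $\sigma^2I$, and
let $\theta\in(0,1)$. With probability at least $1-e^{-\theta^2N/16}$, some $I\subseteq[N]$
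with $|I|\ge(1-\theta)N$ satisfies
$\frac1{|I|}\sum_{i\in I}z_iz_i^\top\preceq\frac{4\sigma^2}\theta\big(1+\frac{d}{(1-\theta)N}\big)I_d$.
\end{fact}

\begin{fact}[{\citealp[Theorem~1.6]{dhpt2024}}]
\label{fact:sos}
There is an absolute constant $C$ such that, for every centered $\sigma$-sub-Gaussian vector
$z$ and every even $q$, the polynomial $(C\sigma\sqrt q)^q\|v\|_2^q-\bE\ip zv^q$ is a sum of
squares in $v$.
\end{fact}

\subsection{Heavy-Tailed and Sub-Gaussian Losses}

Throughout this subsection $z_i=\Delta_i(w^*)$. For the good functions these vectors are
i.i.d.\ with mean zero.

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Apply Fact~\ref{fact:bss} with $N=\alpha n$ and $\theta=\frac12$. It gives at least
$\alpha n/2$ functions with $S_2^*\le\sqrt{24}\,\sigma$. Take these as the good set, and apply
Theorem~\ref{thm:main} with $q=2$, $\eps=\frac12$, and $\alpha/2$ in place of $\alpha$.
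\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:majority}]
We use the blocking step of median-of-means estimators \citep[see, e.g.,][]{dl2022}. Let
$N=\lceil8\eta n+d+1024\log(1/\delta)\rceil$. Form $N$ disjoint blocks of
$b=\lfloor n/N\rfloor\ge\frac{n}{2N}$ functions, and replace each block by its average. Before
corruption, these averages are i.i.d.\ and $\kappa$-strongly convex, and their gradients at
$w^*$ have covariance at most $\frac{\sigma^2}{b}I$.

By Fact~\ref{fact:bss} with $\theta=\frac18$, with probability at least $1-\delta$ there are at
least $\frac78N$ blocks with $(S_2^*)^2\le69\sigma^2/b$. The adversary alters at most $N/8$
blocks. Discarding these leaves a good set of at least $\frac34N$ blocks with
$(S_2^*)^2\le92\sigma^2/b$. Now Theorem~\ref{thm:main} with $q=2$, $\alpha=\frac34$, and
$\eps=\frac14$ returns $\lfloor16/9\rfloor=1$ parameter, with error
$\oo(\frac\sigma\kappa\sqrt{N/n})$.
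\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgaussian}]
Let $N=\alpha n$ and $W=\frac1N\sum_{i\in\good}z_i^{\otimes q}-\bE z^{\otimes q}$. By
independence, the power mean inequality, and the sub-Gaussian moment bound,
\[
\bE\|W\|_F^2\le\frac{\bE\|z\|_2^{2q}}{N}\le\frac{d^q}{N}\max_a\bE\ip{z}{e_a}^{2q}
\le\delta\,(C'\sigma\sqrt q)^{2q}
\]
for an absolute constant $C'$. So $\|W\|_F\le(C'\sigma\sqrt q)^q$ with probability at least
$1-\delta$. On this event, if $\tr(M)\le1$, then Fact~\ref{fact:sos} and
Lemma~\ref{lem:facts}(a,e) give
\[
\frac1N\sum_{i\in\good}\|z_i\|_M^q=\bE\|z\|_M^q+\ip MW\le(C\sigma\sqrt q)^q+(C'\sigma\sqrt q)^q .
\]
Hence $S_q^*\le(C+C')\sigma\sqrt q$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Regression from Batches}

We verify localization by adapting the small-ball method of \citet{mendelson2015}. We use the
standard symmetrization and contraction inequalities \citep[Chapter~11]{blm2013} in the
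following form. Let $x_a$ be independent integrable random vectors, let $\chi_a$ be independent
uniform signs, and let $\mathcal V$ be a bounded set of tuples $(v_a)$. Then, for either choice
of sign,
\begin{equation}
\label{eq:sym}
\bE\sup_{\mathcal V}\ \pm\sum_a\big(|\ip{x_a}{v_a}|-\bE|\ip{x_a}{v_a}|\big)
\le2\,\bE\sup_{\mathcal V}\sum_a\chi_a\ip{x_a}{v_a}.
\end{equation}
In this subsection $q=2$, and $\sup_Y$ ranges over matrices $Y\succeq0$ with $\tr(Y)\le k$.

\begin{lemma}
\label{lem:avgnorm}
Let $\zeta_1,\ldots,\zeta_N\in\bR^d$ be independent with
$\bE[\zeta_i\zeta_i^\top]\preceq\nu^2I$, and let $N\ge d$. Then
$\bE\sup_Y\frac1N\sum_i\|\zeta_i\|_Y\le4\nu\sqrt k$.
\end{lemma}

\begin{proof}
If $h\sim\mathcal N(0,Y)$, then $\|\zeta\|_Y=\sqrt{\pi/2}\ \bE_h|\ip\zeta h|$ and
$\bE\|h\|_2\le\sqrt k$. Therefore
\[
\sup_Y\frac1N\sum_i\|\zeta_i\|_Y\le\sqrt{\pi k/2}\ \sup_{\|u\|_2=1}\frac1N\sum_i|\ip{\zeta_i}u| .
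\]
By \eqref{eq:sym}, the supremum on the right has expectation at most
$\nu+2\,\bE\|\frac1N\sum_i\chi_i\zeta_i\|_2\le\nu+2\nu\sqrt{d/N}\le3\nu$. The claim follows
because $3\sqrt{\pi/2}\le4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Let $\sH=B(0,r)$ and $f_i(w)=\frac1{2b}\sum_{j=1}^b(y_{ij}-\ip{x_{ij}}{w})^2$. Set
\[
N=\alpha n,\qquad k=52^2/\alpha,\qquad\rho=\frac{512\,\sigma}{\gamma^2}\sqrt{\frac kb},
\]
and assume $b\ge2^{16}k/\gamma^2$. By Theorem~\ref{thm:local} with $\eps=\frac12$, it suffices
to show that the good data is $(\rho,k,\frac14)$-localized. For a good batch,
\[
f_i(w^*+v)-f_i(w^*)=\ip{z_i}{v}+\frac1{2b}\sum_j\ip{x_{ij}}v^2,
\qquad z_i=-\frac1b\sum_j\xi_{ij}x_{ij}.
\]
Define
\[
\Gamma_i(Y)=\sup_{v\in\sE_Y}\Big(\bE|\ip xv|-\frac1b\sum_j|\ip{x_{ij}}v|\Big)\ \ge\ 0 .
\]

Suppose that $\Gamma_i(Y)\le\gamma/2$ and $\|z_i\|_Y\le\gamma^2\rho/8$. If $v\in\sE_Y$ and
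$\|v\|_2>1$, then $\frac1b\sum_j|\ip{x_{ij}}v|>\gamma/2$. By Cauchy--Schwarz,
\[
f_i(w^*+\rho v)-f_i(w^*)>-\rho\|z_i\|_Y+\rho^2\gamma^2/8\ge0 .
\]
So \eqref{eq:local} holds for $i$, $Y$, and $\rho$.

It remains to show that these two conditions usually hold. Since
$\bE[z_iz_i^\top]\preceq\frac{\sigma^2}bI$, Lemma~\ref{lem:avgnorm} gives
\[
\bE\sup_Y\frac1N\sum_{i\in\good}\|z_i\|_Y\le4\sigma\sqrt{k/b}.
\]
Next apply \eqref{eq:sym} to all $Nb$ good covariates. Take $\mathcal V$ to consist of the tuples
with $v_{ij}=v_i$, where all the $v_i$ lie in a common $\sE_Y$. With
$\zeta_i=\frac1b\sum_j\chi_{ij}x_{ij}$, which satisfies
$\bE[\zeta_i\zeta_i^\top]\preceq\frac1bI$, we obtain
\[
\bE\sup_Y\frac1N\sum_{i\in\good}\Gamma_i(Y)
\le2\,\bE\sup_Y\frac1N\sum_{i\in\good}\|\zeta_i\|_Y\le8\sqrt{k/b}.
\]

Let $Z$ be the supremum over $Y$ of the fraction of good batches that violate one of the two
conditions. Markov's inequality, applied for each $Y$, shows that
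\[
\bE Z\le\frac2\gamma\cdot8\sqrt{k/b}+\frac8{\gamma^2\rho}\cdot4\sigma\sqrt{k/b}
\le\frac1{16}+\frac1{16}.
\]
Changing one batch changes $Z$ by at most $1/N$. By the bounded differences inequality,
$Z\le\frac14$ with probability at least $1-e^{-N/32}$, which is the required localization.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:facts}}
\label{app:facts}

We identify $M$ with its flattening.

(a) The Frobenius norm of a positive semidefinite matrix is at most its trace.

(b) The form $F(g)=\ip M{g^{\otimes q}}=(g^{\otimes q/2})^\top M\,g^{\otimes q/2}$ is
non-negative. By the symmetry of $M$, its second derivative in direction $h$ is
$q(q-1)\,y^\top My\ge0$, where $y=g^{\otimes(q/2-1)}\otimes h$. So $\{F\le1\}$ is convex and
symmetric, and its gauge $F^{1/q}$ is a seminorm. A seminorm is the pointwise maximum of the
linear functionals that it dominates, and these form the set $\sE_M$. This set is closed, convex,
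and symmetric by definition. It is bounded because $\|g\|_M\le\tr(M)^{1/q}\|g\|_2$ by (a).

(c) If $w\in\sE_M$ and $w'\in\sE_{M'}$, then for every $g$,
\[
\ip g{aw+bw'}\le a\|g\|_M+b\|g\|_{M'}
\le\big(2^{q-1}(a^q\|g\|_M^q+b^q\|g\|_{M'}^q)\big)^{1/q}=\|g\|_{M''}.
\]

(d) The flattening of $v^{\otimes q}$ is $v^{\otimes q/2}(v^{\otimes q/2})^\top$, which is
positive semidefinite with trace $\|v\|_2^q$. Also
$\ip g{v_\ell}^q\le\sum_{\ell'}\ip g{v_{\ell'}}^q=\|g\|_D^q$.

(e) Since $M$ is symmetric, it defines a linear functional on forms of degree $q$, sending the
form $v\mapsto\ip P{v^{\otimes q}}$ to $\ip PM$. This functional sends $\|v\|_2^q$ to $\tr(M)$,
$\ip zv^q$ to $\|z\|_M^q$, and $\ip y{v^{\otimes q/2}}^2$ to $y^\top My\ge0$. A form of degree
$q$ that is a sum of squares is a sum of squares of forms of degree $q/2$. Applying the
functional to the given polynomial proves the claim. \qed

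\section{A Remark on Inexact Solvers}
\label{app:inexact}

Our theorems are stated for exact solutions. Since the losses may be very steep, we note that
\textsc{Query} does not depend on exactness in an essential way. Fix $\xi>0$, and require
\eqref{eq:query} only when $f(w)<f(\hat w)-\xi$. Replace $f_i(w^*)$ by $f_i(w^*)+\xi$ in the
definition of $K_i$. The proofs of Lemmas~\ref{lem:scale} and~\ref{lem:refine} are then
unchanged. In Lemma~\ref{lem:sc} the key inequality becomes
$\frac\kappa2\|v\|_2^2\le R\|z_i\|_M+\xi$. So if $\xi\le s^2/\kappa$,
Theorem~\ref{thm:main} holds with $\rho$ and the error doubled.

The relaxed query has a margin. Suppose that $f$ is $L$-Lipschitz and that $\hat w$ is optimal
over $C\cap\sH$ to within $\xi/2$. By Lemma~\ref{lem:online}, $C$ contains a ball $B(u,a)$ with
$u\in\sH$ and $a=\tau/\sqrt{2d}$. If $w\in\sH$ is at distance $\theta$ from $C$, then
$(aw+\theta u)/(a+\theta)$ lies in $C\cap\sH$ and is within $2r\theta/a$ of $w$. Hence every
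$w\in\sH$ with $f(w)<f(\hat w)-\xi$ is at distance at least $\xi a/(4Lr)$ from $C$. The number of
bits of accuracy needed to separate these points from $C$ thus grows only logarithmically with
$L$. For $i\notin\good$, Lemma~\ref{lem:refine} uses only that $\hat w\in\sH$ and
$\|g\|_M=1$, so any such answer is acceptable.

\begin{thebibliography}{99}
\small

\bibitem[Allouah et~al.(2023)]{allouah2023}
Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk.
Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity.
arXiv:2309.13591, 2023.

\bibitem[Balcan et~al.(2008)]{balcan2008}
M.-F. Balcan, A.~Blum, and S.~Vempala.
A discriminative framework for clustering via similarity functions. In \emph{STOC}, 2008.

\bibitem[Bartlett et~al.(2005)]{bbm2005}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities. \emph{Annals of Statistics}, 33(4), 2005.

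\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Charikar et~al.(2017)]{csv}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data. In \emph{STOC}, 2017. arXiv:1611.02315.

\bibitem[Chen et~al.(2024)]{css2024}
H.~Chen, D.~N. Sridharan, and D.~Steurer.
Outlier-robust mean estimation near the breakdown point via sum-of-squares.
arXiv:2411.14305, 2024.

\bibitem[Cheng et~al.(2019)]{cjmw2019}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
Group fairness in committee selection. arXiv:1905.04438, 2019.

\bibitem[Cherapanamjeri et~al.(2020)]{cmy2020}
Y.~Cherapanamjeri, S.~Mohanty, and M.~Yau.
List decodable mean estimation in nearly linear time. In \emph{FOCS}, 2020. arXiv:2005.09796.

\bibitem[Das et~al.(2023)]{das2023}
A.~Das, A.~Jain, W.~Kong, and R.~Sen.
Efficient list-decodable regression using batches. In \emph{ICML}, 2023. arXiv:2211.12743.

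\bibitem[Depersin and Lecu\'e(2022)]{dl2022}
J.~Depersin and G.~Lecu\'e.
Robust sub-Gaussian estimation of a mean vector in nearly linear time.
\emph{Annals of Statistics}, 50(1), 2022.

\bibitem[Diakonikolas et~al.(2018)]{dks2018}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
List-decodable robust mean estimation and learning mixtures of spherical Gaussians.
In \emph{STOC}, 2018. arXiv:1711.07211.

\bibitem[Diakonikolas et~al.(2019)]{sever2019}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, J.~Steinhardt, and A.~Stewart.
Sever: A robust meta-algorithm for stochastic optimization. In \emph{ICML}, 2019.

\bibitem[Diakonikolas et~al.(2021)]{dkklt2021}
I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian.
List-decodable mean estimation in nearly-PCA time. In \emph{NeurIPS}, 2021. arXiv:2011.09973.

\bibitem[Diakonikolas et~al.(2022)]{dkkpp2022}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas.
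List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245, 2022.

\bibitem[Diakonikolas et~al.(2023)]{dkpt2023}
I.~Diakonikolas, S.~Karmalkar, J.~Park, and C.~Tzamos.
First order stochastic optimization with oblivious noise. In \emph{NeurIPS}, 2023.
arXiv:2408.02090.

\bibitem[Diakonikolas et~al.(2024)]{dhpt2024}
I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel.
SoS certifiability of subgaussian distributions and its algorithmic applications.
arXiv:2410.21194, 2024.

\bibitem[Diakonikolas et~al.(2025)]{dkklp2025}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, S.~Liu, and T.~Pittas.
Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.

\bibitem[Forster(2002)]{forster2002}
J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity.
\emph{Journal of Computer and System Sciences}, 65(4), 2002.

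\bibitem[Gao et~al.(2025)]{gao2025}
C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright.
Optimal rates for robust stochastic convex optimization. In \emph{FORC}, 2025. arXiv:2412.11003.

\bibitem[Hardt and Moitra(2013)]{hm2013}
M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery.
In \emph{COLT}, 2013.

\bibitem[Hopkins and Li(2018)]{hl2018}
S.~B. Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs.
In \emph{STOC}, 2018.

\bibitem[Hopkins et~al.(2020)]{hlz2020}
S.~B. Hopkins, J.~Li, and F.~Zhang.
Robust and heavy-tailed mean estimation made simple, via regret minimization.
In \emph{NeurIPS}, 2020.

\bibitem[Jambulapati et~al.(2021)]{jlst2021}
A.~Jambulapati, J.~Li, T.~Schramm, and K.~Tian.
Robust regression revisited: Acceleration and improved estimation rates. In \emph{NeurIPS}, 2021.

\bibitem[Jiang et~al.(2020)]{jmw2020}
Z.~Jiang, K.~Munagala, and K.~Wang.
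Approximately stable committee selection. In \emph{STOC}, 2020. arXiv:1910.14008.

\bibitem[Kothari and Steinhardt(2017)]{ks2017}
P.~K. Kothari and J.~Steinhardt.
Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

\bibitem[Mendelson(2015)]{mendelson2015}
S.~Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62(3), 2015.

\bibitem[Prasad et~al.(2020)]{prasad2020}
A.~Prasad, A.~S. Suggala, S.~Balakrishnan, and P.~Ravikumar.
Robust estimation via robust gradient estimation.
\emph{Journal of the Royal Statistical Society, Series B}, 82(3), 2020.

\bibitem[Raghavendra and Yau(2020)]{ry2020}
P.~Raghavendra and M.~Yau.
List decodable learning via sum of squares. In \emph{SODA}, 2020. arXiv:1905.04660.

\bibitem[Tyler(1987)]{tyler1987}
D.~E. Tyler. A distribution-free $M$-estimator of multivariate scatter.
\emph{Annals of Statistics}, 15(1), 1987.

\bibitem[Zinkevich(2003)]{zinkevich2003}
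M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
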